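\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Dir}{\mathcal E}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\one}{\mathbf 1}

\title{The Foster--Lyapunov Criterion and the Poincar\'e Inequality\\
for Non-Reversible Queueing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Foster--Lyapunov drift condition implies a Poincar\'e inequality for
reversible Markov chains, but not for general ones. This paper shows that, for
the piecewise homogeneous random walks on $\Z_+^d$ that model Markovian
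queueing networks, a local controllability condition can take the place of
reversibility. In every dimension, four properties are then equivalent: the
drift condition, an exponential tail of the invariant measure, the Poincar\'e
inequality, and an $L^2$ spectral gap. No formula for the invariant measure and
no hypothesis on the adjoint is needed. The result applies to MaxWeight
scheduling at every subcritical load, and to priority networks in which every
class has external arrivals and exits. Controllability cannot be omitted: a
five-class line of Lu--Kumar type is geometrically ergodic and has no $L^2$
spectral gap.
\end{abstract}

\section{Introduction}

This paper derives a Poincar\'e inequality from a Foster--Lyapunov function for
a class of non-reversible chains whose invariant measure $\pi$ is unknown. The
class consists of the random walks on $\Z_+^d$ that describe Markovian queueing
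networks, subject to a local controllability condition. The main theorem states
that the drift condition (v4) of~\cite{MT}, an exponential tail of $\pi$, the
Poincar\'e inequality and a spectral gap in $L^2(\pi)$ are all equivalent.

For reversible chains, geometric ergodicity is equivalent to an $L^2$ spectral
gap~\cite{RR}. Taghvaei and Mehta~\cite{TM}, following the continuous-time
argument of~\cite{BBCG}, obtained the Poincar\'e inequality directly from (v4).
Without reversibility the implication is false, as Kontoyiannis and
Meyn~\cite{KM} deduced from examples of Bradley~\cite{Bradley} and
H\"aggstr\"om~\cite{Haggstrom}. The non-reversible result
in~\cite[Prop.~2]{TM} assumes that the adjoint
$P^\dagger(x,y)=\pi(y)P(y,x)/\pi(x)$ satisfies (v4) with the same Lyapunov
function as $P$. This is difficult to check unless the ratios $\pi(y)/\pi(x)$
are known.

In queueing networks, Lyapunov functions are often available~\cite{TE,BGT} and
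these ratios rarely are. The $L^2$ gap has been established for Jackson
networks and related product-form models~\cite{IM,LS}. The path method
of~\cite{ACFK} allows other models, but takes pointwise estimates of $\pi$ as
its input. For diffusions, a Poincar\'e inequality for a non-explicit $\pi$ has
been derived from contraction properties of the drift~\cite{Mon}. We know of no
earlier result that deduces a Poincar\'e inequality from (v4) for networks
without product form. The converse statement, that an exponential tail forces
geometric ergodicity, also appears to be new in this setting. It is false for
general birth and death processes~\cite[Ex.~2.1]{LS}.

The proof obtains the missing ratio estimates from the scale invariance of the
dynamics. Two of its ingredients have clear predecessors. The first is a
subadditivity argument of the kind used by Dupuis and Ellis~\cite{DE} and
Ignatiouk-Robert~\cite{IR05} for large deviations with discontinuous
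statistics. Their communication condition fails under priorities, and it is
replaced here by a surgery on paths. The second is the extraction of a
Bernoulli part from the transition matrix, which was used for ratio limit
theorems by Foley and McDonald~\cite{FM} and in~\cite{IR08}. The versions
needed here are proved in full. Unlike the bound in~\cite{TM}, the resulting
Poincar\'e constant is not explicit.

Sec.~\ref{sec:prelim} sets up the model. Sec.~\ref{sec:main} contains the main
theorem, its proof and a counter-example. Sec.~\ref{sec:ext} draws consequences
for the adjoint chain and for ratios of $\pi$. Three families of networks are
treated in Sec.~\ref{sec:ex}, and Sec.~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and definitions}

Let $\{X_n\}_{n\ge0}$ be a Markov chain on $\X=\Z_+^d$ with transition matrix
$P$, and put $P(x,y)=0$ for $y\notin\X$. Throughout, $P$ is irreducible, has an
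invariant probability measure $\pi$, and satisfies $P(x,x)>0$ for all $x$. A
continuous-time network with bounded generator $G$ is represented by its
uniformization $P=I+G/q_0$, where $q_0$ is larger than all total jump rates.

The unit vectors are $e_1,\dots,e_d$. We write $|x|=\sum_i|x_i|$ and
$\Delta=\{u\in\R_+^d:|u|=1\}$. Inequalities between vectors are coordinatewise.
The letter $C$ denotes finite constants that may change from line to line.

\begin{assumption}[Homogeneity]\label{as:hom}
There are an integer $B\ge1$ and non-zero linear forms $\ell_1,\dots,\ell_m$
with integer coefficients, the $d$ coordinates being among them, such that:
\begin{enumerate}
\item[(a)] $P(x,x+z)=0$ if $|z|>B$.
\item[(b)] $P(x,x+z)=P(y,y+z)$ for all $z\in\Z^d$ whenever, for each $j$, the
numbers $\ell_j(x)$ and $\ell_j(y)$ are equal, or both at least $B$, or both at
most $-B$.
\end{enumerate}
\end{assumption}

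The jump law may thus depend on which queues are empty and on linear
comparisons between queues. There are finitely many jump laws, so $P$ has a
smallest positive entry $\kappa$.

\begin{assumption}[Controllability]\label{as:con}
There is an integer $M\ge1$ such that, for each $i$:
\begin{enumerate}
\item[(a)] $P^M(x,x+e_i)>0$ for all $x\in\X$.
\item[(b)] If $P(y,x)>0$ and $x_i\ge1$, then either $P^M(y,x-e_i)>0$, or
\begin{equation}\label{eq:idle}
y_i\ge1\quad\text{and}\quad P(y-e_i,x-e_i)\ge P(y,x).
\end{equation}
\end{enumerate}
\end{assumption}

Part (a) says that a customer can be added to any queue. Part (b) says that a
customer who is present after a transition either could have been removed, or
was already waiting and did not help the transition to occur. Since
$P(x,x)>0$, a state that can be reached in at most $M$ steps can be reached in
exactly $M$ steps. Both assumptions are in force unless stated otherwise.

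\subsection{Drift condition, Poincar\'e inequality and spectral gap}

Condition (v4) asks for a function $V:\X\to[1,\infty)$, a finite set $K$, and
constants $\lambda>0$ and $b<\infty$ such that
\begin{equation}\label{eq:v4}
PV\le(1-\lambda)V+b\one_K. \tag{v4}
\end{equation}
Finite sets are small, so no separate minorization condition is required.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm
of $L^2(\pi)$, and let $L^2_0(\pi)$ be the subspace of functions with mean
zero. With or without reversibility, the Dirichlet form is
\[
\Dir(f,f)=\langle f,(I-P)f\rangle
=\tfrac12\sum_{x,y}\pi(x)P(x,y)\,(f(x)-f(y))^2 .
\]
The \emph{Poincar\'e inequality} holds if, for some $\beta_+>0$,
\begin{equation}\label{eq:PI}
\beta_+\|f-\pi(f)\|^2\le\Dir(f,f)\qquad\text{for all } f\in L^2(\pi).
\end{equation}
The chain has a \emph{spectral gap} if $\|P\|_{L^2_0(\pi)}\le1-\beta$ for some
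$\beta\in(0,1)$. The measure $\pi$ has an \emph{exponential tail} if, for some
$\theta>0$,
\begin{equation}\label{eq:tail}
\pi(x)\le Ce^{-\theta|x|}\qquad\text{for all } x\in\X.
\end{equation}

The next lemma collects the standard implications. Put
$\sigma_K=\min\{n\ge0:X_n\in K\}$.

\begin{lemma}\label{lem:std}
\begin{enumerate}
\item[(i)] Condition (v4) implies~\eqref{eq:tail}. It also implies that, for
some $\varrho<1$,
\begin{equation}\label{eq:geo}
|P^n(0,x)-\pi(x)|\le C\varrho^n\qquad\text{for all } n \text{ and } x.
\end{equation}
\item[(ii)] If $K$ is finite, $\lambda>0$, and $\E_xe^{\lambda\sigma_K}<\infty$
for all $x$, then (v4) holds.
\item[(iii)] The Poincar\'e inequality implies a spectral gap, and a spectral
gap implies (v4).
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) The bound~\eqref{eq:geo} is the geometric ergodic
theorem~\cite[Thm.~15.0.1]{MT}. Since $P^n(0,x)=0$ when $Bn<|x|$, it
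gives~\eqref{eq:tail}.

(ii) The function $V(x)=\E_xe^{\lambda\sigma_K}$ satisfies $PV=e^{-\lambda}V$
outside $K$. It has $PV<\infty$ on $K$ because the jumps are bounded.

(iii) Write $P=\kappa I+(1-\kappa)P'$, where $P'$ is a contraction of
$L^2(\pi)$. Expanding the square gives
$\|Pf\|^2\le\|f\|^2-2\kappa\Dir(f,f)$, which proves the first assertion
(cf.~\cite{Fill}). Now assume a gap. If $f(0)=0$, then
$\pi(f)^2\le(1-\pi(0))\|f\|^2$, so $\|Pf\|\le\varrho\|f\|$ for a constant
$\varrho<1$. Iterating the chain killed at $0$ gives
$\Prob_x(\sigma_{\{0\}}>n)\le\varrho^n\pi(x)^{-1/2}$, and (ii) applies.
\end{IEEEproof}

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:hom} and~\ref{as:con}, the following are equivalent:
\begin{enumerate}
\item[(i)] $P$ satisfies the drift condition (v4);
\item[(ii)] $\pi$ has an exponential tail;
\item[(iii)] $P$ satisfies the Poincar\'e inequality;
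\item[(iv)] $P$ has a spectral gap in $L^2(\pi)$.
\end{enumerate}
\end{theorem}

For general chains, (v4) does not give a central limit theorem for all
square-integrable functions~\cite{Haggstrom}. In the present class it does.

\begin{corollary}\label{cor:clt}
Under the equivalent conditions of Theorem~\ref{thm:main}, every
$f\in L^2(\pi)$ satisfies the central limit theorem along the stationary chain,
with asymptotic variance at most $2\beta^{-1}\|f-\pi(f)\|^2$. If $P=I+G/q_0$,
then $\|e^{tG}\|_{L^2_0(\pi)}\le e^{-q_0\beta t}$.
\end{corollary}

\begin{IEEEproof}
The function $g=\sum_nP^n(f-\pi(f))$ is an $L^2$ solution of
$g-Pg=f-\pi(f)$, and the existence of such a solution implies the central limit
theorem~\cite{GL}. The variance bound follows by summing the autocovariances.
The last bound follows from $e^{tG}=e^{-q_0t}e^{q_0tP}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

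\begin{remark}
The obstruction to~\eqref{eq:PI} is a large, remote region on which $\pi$ is
nearly constant. Scale invariance gives $-\log\pi(x)=w(x)+o(|x|)$, where $w$ is
homogeneous of degree one. Such a function increases linearly along rays, which
excludes flat regions of size comparable to $|x|$. Smaller regions could be
hidden in the term $o(|x|)$. They are excluded by an exchange argument that
converts the slope of $w$ into a bound on ratios of $\pi$ at bounded distance.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:std} gives (iii)$\Rightarrow$(iv)$\Rightarrow$(i)$\Rightarrow$(ii).
The remaining implications rest on two claims, which are proved in
Sec.~\ref{sec:claims}.

\smallskip
\noindent\emph{Claim 1.} An exponential tail implies (v4).

\smallskip
\noindent\emph{Claim 2.} Under (v4), there are finite sets $K\subset\X$ and
$\D\subset\Z_+^d\setminus\{0\}$ such that, for each $x\notin K$, some $v\in\D$
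satisfies $x-v\in\X$ and $\pi(x-v)\ge2\pi(x)$.

\smallskip
Claim 1 is (ii)$\Rightarrow$(i). We deduce (i)$\Rightarrow$(iii) from Claim 2.
For $x\notin K$ choose such a $v$ and put $g(x)=x-v$. Let
$L=\max_{v\in\D}|v|$. Given $f\in L^2(\pi)$, define $h(x)=|f(x)-f(g(x))|$ for
$x\notin K$, and $h=0$ on $K$.

By Assumption~\ref{as:con}(a), a path of at most $ML$ transitions leads from
$g(x)$ to $x$. By invariance of $\pi$, each of its edges $(y,y')$ satisfies
\[
\pi(y)P(y,y')\ge\kappa^{ML}\pi(g(x))\ge\kappa^{ML}\pi(x).
\]
The path stays within a bounded distance of $x$, so each edge is used for a
bounded number of states $x$. The Cauchy--Schwarz inequality gives
$\|h\|^2\le C\Dir(f,f)$. Joining the points of $K$ to $0$ by fixed paths gives,
in the same way, $\max_K|f-f(0)|^2\le C\Dir(f,f)$.

Each application of $g$ decreases $|x|$, so the iterates of $x$ reach $K$. Let
$h_n(x)=h(g^n(x))$ if the first $n$ iterations are defined, and $h_n(x)=0$
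otherwise. Then
\[
|f(x)-f(0)|\le\max_K|f-f(0)|+\sum_{n\ge0}h_n(x).
\]
We have $\pi(x)\le2^{-n}\pi(g^n(x))$, and each point has at most $(nL+1)^d$
preimages under $g^n$. Hence $\|h_n\|^2\le2^{-n}(nL+1)^d\|h\|^2$. Summing the
norms,
\[
\|f-\pi(f)\|^2\le\|f-f(0)\|^2\le C\Dir(f,f).
\]
\end{IEEEproof}

\subsection{The cost of reaching a state}

For $\epsilon\in[0,1]$ define
\[
H_\epsilon(x)=\inf_{n\ge0}\{\epsilon n-\log P^n(0,x)\},
\qquad C_0=M\log(e/\kappa).
\]
Claim 1 will use a small $\epsilon>0$, and Claim 2 will use $\epsilon=0$. The
following properties hold:
\begin{gather}
P^n(x,y)\le\exp\{H_\epsilon(x)-H_\epsilon(y)+\epsilon n\},\label{eq:tri}\\
H_\epsilon(y)\le H_\epsilon(x)+C_0|y-x|\quad\text{if } y\ge x,\label{eq:lip}\\
H_\epsilon\ge H_0,\qquad
\pi(x)\le e^{-H_0(x)}\le\pi(x)/\pi(0).\label{eq:Hpi}
\end{gather}
The first is the Chapman--Kolmogorov inequality. The second follows from the
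first and Assumption~\ref{as:con}(a). The third uses $P^n(0,x)\to\pi(x)$ and
$\pi(0)P^n(0,x)\le\pi(x)$. In particular, $0\le H_\epsilon(x)\le C_0|x|$.

Call $\epsilon$ \emph{admissible} if $\epsilon>0$, or if $\epsilon=0$ and (v4)
holds. For admissible $\epsilon$ there is a constant $A$ such that, for each
$x$, some time $T\le A|x|$ satisfies
\begin{equation}\label{eq:time}
e^{-\epsilon T}P^T(0,x)\ge e^{-H_\epsilon(x)-A}.
\end{equation}
Indeed, for $\epsilon>0$ the infimum is attained at a time at most
$C_0|x|/\epsilon$. For $\epsilon=0$, we have $\pi(x)\ge\pi(0)e^{-C_0|x|}$.
So~\eqref{eq:geo} gives $P^T(0,x)\ge\pi(x)/2$ for $T=\lfloor A|x|\rfloor$ when
$A$ is large, and~\eqref{eq:Hpi} applies.

Fix an admissible $\epsilon$ and write $H=H_\epsilon$. The constants $C$ may
depend on $\epsilon$.

It is useful to allow paths to contain errors. A \emph{word} is a finite
sequence of letters. Each letter is either a \emph{move} $z$ with $|z|\le B$,
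or an \emph{error} $\pm e_i$; moves and errors are regarded as different
letters. The positions of a word are its partial sums, starting from $0$, and
they are required to lie in $\X$. Its \emph{weight} is the product of
$e^{-\epsilon}P(y,y+z)$ over its moves, where $y$ is the position before the
move $z$. Errors contribute a factor $1$. Put $\omega(\eta)=\eta\log(e/\eta)$
for $0<\eta\le1$.

\begin{lemma}\label{lem:repair}
Let $n\ge1$. Consider a set of words that end at $x$, each having at most $n$
letters and at most $\eta n$ errors. If their total weight is at least
$e^{-h}$, then
\[
H(x)\le h+C\log(2n)+Cn\,\omega(\eta).
\]
\end{lemma}

\begin{IEEEproof}
Take a word $\gamma$ of positive weight. Let $x_0=0,x_1,\dots,x_t$ be its
positions before the first error. We remove that error without changing the
positions after it.

If the error is $+e_i$, replace it by $M$ moves from $x_t$ to $x_t+e_i$.

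If the error is $-e_i$, the $i$th coordinate of $x_t$ is positive. Let $s\le t$
be the smallest index such that~\eqref{eq:idle} holds for every transition
$x_r\to x_{r+1}$ with $s\le r<t$. Then the $i$th coordinate of $x_s$ is
positive, so $s\ge1$. By minimality of $s$ and Assumption~\ref{as:con}(b),
$P^M(x_{s-1},x_s-e_i)>0$. Replace the $s$th move by $M$ moves from $x_{s-1}$ to
$x_s-e_i$, and delete the error. The moves in between are now made from
positions shifted by $-e_i$. By~\eqref{eq:idle}, their probabilities have not
decreased.

In both cases at most two letters are deleted, $M$ letters are inserted, and
the weight is multiplied by at least $(\kappa/e)^M=e^{-C_0}$. Repeat until no
error is left. The resulting word $\gamma'$ ends at $x$, has at most $(M+1)n$
letters, and has at least $e^{-C_0\eta n}$ times the weight of $\gamma$.

The word $\gamma$ can be recovered from $\gamma'$ by deleting at most $M\eta n$
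letters and then inserting at most $2\eta n$ letters from a finite alphabet. A
set of size $N$ has at most $\eta^{-j}(1+\eta)^N\le\eta^{-j}e^{\eta N}$ subsets
of size at most $j$. Hence each $\gamma'$ arises from at most
$e^{Cn\omega(\eta)}$ words $\gamma$. Finally, the error-free words of any one
length $T$ that end at $x$ have total weight
$e^{-\epsilon T}P^T(0,x)\le e^{-H(x)}$. Summing over $T\le(M+1)n$ proves the
lemma.
\end{IEEEproof}

Append $|y-x|$ errors leading from $x$ to $y$ to the words counted
in~\eqref{eq:time}. Lemma~\ref{lem:repair}, with $n=\lceil(A+1)r\rceil$, gives
\begin{equation}\label{eq:cont}
H(y)\le H(x)+C\log(2r)+Cr\,\omega(\eta)
\qquad\text{if } r\ge1,\ |x|\le r,\ |y-x|\le\eta r.
\end{equation}

\begin{lemma}\label{lem:scale}
For each admissible $\epsilon$, there is a continuous function $w_\epsilon$ on
$\R_+^d$, positively homogeneous of degree one, such that
$H_\epsilon(x)=w_\epsilon(x)+o(|x|)$ as $|x|\to\infty$.
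\end{lemma}

\begin{IEEEproof}
The main step is to prove that, for each $\xi>0$ and all sufficiently large
$|x|$,
\begin{equation}\label{eq:sub}
H(kx)\le k\,(H(x)+\xi|x|)\qquad\text{for all integers } k\ge1.
\end{equation}
Fix a small $\delta>0$. The constants $C$ in this proof do not depend on
$\delta$. Put $q=\lceil4\delta^{-2}\rceil$ and $S=\lceil\delta^{-3}\rceil$.

\smallskip
\emph{1) A skeleton.} Take $T$ as in~\eqref{eq:time}, and increase it to the
next multiple of $q^S$ by adding steps that stay at $x$. Then
$|x|/B\le T\le A|x|+q^S$, and~\eqref{eq:time} loses only a factor that depends
on $\delta$. Among all sequences $y(t)$ indexed by the multiples of $T/q^S$,
with $y(0)=0$ and $y(T)=x$, choose the one most likely to be followed by the
chain. At most $(BT+1)^{dq^S}$ sequences are possible. Consequently, for each
of the scales $L=T/q^s$, $1\le s\le S$,
\begin{equation}\label{eq:skel}
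\prod_{t=0,L,\dots,T-L}e^{-\epsilon L}P^L\big(y(t),y(t+L)\big)
\ge e^{-H(x)-o(|x|)} .
\end{equation}
Interpolate $y(t)$ linearly on $[0,T]$. The functions $\ell_j(y(t))$ are
Lipschitz with a constant $\Lambda\ge1$ that depends only on the model.

\smallskip
\emph{2) Choice of a scale.} Consider a block $[t,t+L]$ of the
product~\eqref{eq:skel}. Call the form $\ell_j$ \emph{small} on this block if
$|\ell_j(y(t))|$ and $|\ell_j(y(t+L))|$ are both at most $\delta L$. Call it
\emph{large} if $|\ell_j(y(t))|\ge L/\delta$. The block is \emph{good} if every
form is small or large, and \emph{bad} otherwise.

Suppose $\delta<1/\Lambda$. On a bad block, some $|\ell_j(y(\cdot))|$ lies in
the window $(\delta L/2,\,2L/\delta)$ during a fraction at least
$\delta/(2\Lambda)$ of the block. The windows of different scales are disjoint,
by the choice of $q$. So the total length of the bad blocks, summed over all
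$S$ scales, is at most $2\Lambda mT/\delta$. For small $\delta$ there is
therefore a scale $L$ whose bad blocks have total length at most $\delta T$.
Fix this scale.

\smallskip
\emph{3) Repeating a good block.} Let a good block have endpoints $y$ and $y'$,
and let $J$ index its small forms. The homomorphism $(\ell_j)_{j\in J}$ maps
$\Z^d$ onto a free abelian group, so it has a linear right inverse on that
group. Hence there are $\bar y,\bar y'\in\Z^d$ at which all small forms vanish,
with
\[
|y-\bar y|+|y'-\bar y'|\le C\delta L .
\]
Each large form has one and the same sign at $\bar y$, at $\bar y'$, and along
every $L$-step trajectory from $y$. Its modulus at all these points is at least
$L/\delta-CL$, which exceeds $B$ when $\delta$ is small and $|x|$ is large.

For $0\le i<k$, consider the translation by
\[
a_i=(k-1-i)\,\bar y+i\,\bar y' .
\]
It leaves the small forms unchanged and moves the large forms away from zero.
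The coordinates are among the forms. By Assumption~\ref{as:hom}, the
translation therefore maps each $L$-step trajectory from $y$ to $y'$ to a
trajectory in $\X$ with the same probability.

Go from $ky$ to $ky'$ by using $k$ such trajectories in succession, translated
by $a_0,\dots,a_{k-1}$, and fill the gaps with fixed sequences of errors. The
first gap has size $(k-1)|y-\bar y|$, and the last has size
$(k-1)|y'-\bar y'|$. Each intermediate gap has size
$|(y-\bar y)-(y'-\bar y')|$. In all, at most $Ck\delta L$ errors are used.

\smallskip
\emph{4) Proof of~\eqref{eq:sub}.} For a bad block, go from $ky$ to $ky'$ by at
most $kBL$ errors. Concatenating the blocks gives a set of words that end at
$kx$, with at most $C\delta kT$ errors and at most $2kT$ letters. Different
choices of trajectories give different words. So their total weight is at least
the $k$th power of the product in~\eqref{eq:skel}. By Lemma~\ref{lem:repair},
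\[
H(kx)\le k\,\big(H(x)+o(|x|)\big)+C\log(4kT)+CkT\omega(C\delta).
\]
Since $\log(4kT)\le k\log(4T)$, choosing $\delta$ small proves~\eqref{eq:sub}.

\smallskip
\emph{5) The limit.} Let $u\in\Delta$ and $x=\lfloor r_1u\rfloor$, with $r_1$
large. For $r\to\infty$ take $k=\lfloor r/r_1\rfloor$. Then $|kx|\le r$, and
eventually $|\lfloor ru\rfloor-kx|\le2dr/r_1$. By~\eqref{eq:cont}
and~\eqref{eq:sub},
\[
\limsup_{r\to\infty}\frac{H(\lfloor ru\rfloor)}{r}
\le\frac{H(\lfloor r_1u\rfloor)}{r_1}+\xi+C\omega(2d/r_1).
\]
Take the lower limit as $r_1\to\infty$, and then let $\xi\to0$. This shows that
$w_\epsilon(u)=\lim_rH(\lfloor ru\rfloor)/r$ exists. By~\eqref{eq:cont}, the
convergence is uniform on $\Delta$ and the limit is continuous. Extend
$w_\epsilon$ by homogeneity.
\end{IEEEproof}

The next lemma finds nearly radial lattice directions along which the dynamics
is locally translation invariant and $w_\epsilon$ increases.

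\begin{lemma}\label{lem:dir}
Assume~\eqref{eq:tail}. There are a finite set $\D\subset\Z_+^d\setminus\{0\}$
and $\rho\in(0,1)$, neither depending on $\epsilon$, with the following
property. For each $u\in\Delta$ there is $v\in\D$ such that, for all
$u'\in\R_+^d$ with $|u'-u|\le\rho$:
\begin{enumerate}
\item[(a)] $|\ell_j(u')|\ge\rho$ for every $j$ with $\ell_j(v)\ne0$;
\item[(b)] $w_\epsilon(u'+sv)\ge w_\epsilon(u')+s$ for all $s>0$ and all
admissible $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:tail} and~\eqref{eq:Hpi}, $w_\epsilon(u)\ge\theta|u|$. The
bound~\eqref{eq:lip} also passes to $w_\epsilon$.

Fix $u_0\in\Delta$, and let $E$ be the common kernel of the forms that vanish
at $u_0$. This is a rational subspace containing $u_0$, and its vectors vanish
outside the support of $u_0$. Choose a rational $v'\in E$ close to a multiple
of $u_0$ that is slightly smaller than $u_0$. We may arrange that
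$0<v'_i<(u_0)_i$ on the support of $u_0$, and that $C_0|u_0-v'|<\theta/2$. Put
$v=tv'$, where the integer $t>2/\theta$ clears the denominators.

For $u'$ in a neighborhood of $u_0$ in $\R_+^d$, the forms that do not vanish
at $v$ are bounded away from zero, and
\[
v\le tu',\qquad t\theta|u'|-C_0|tu'-v|>1 .
\]
For such $u'$, the bound~\eqref{eq:lip} and homogeneity give
\[
w_\epsilon(u'+sv)\ge w_\epsilon\big((1+st)u'\big)-C_0s|tu'-v|
\ge w_\epsilon(u')+s .
\]
Finitely many of these neighborhoods cover $\Delta$. Take $\rho$ smaller than a
Lebesgue number of the cover and than the lower bounds on the forms.
\end{IEEEproof}

\subsection{Proof of the two claims}\label{sec:claims}

Fix $v\in\Z_+^d\setminus\{0\}$ and an integer $n_0\ge M|v|$. Put $Q=P^{n_0}$
and $\alpha=\kappa^{n_0}$. For every $y$ we have $Q(y,y)\ge\alpha$ and
$Q(y,y+v)\ge\alpha$. The chain $Y$ with transition matrix $Q$ can therefore be
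generated with three kinds of steps:
\begin{itemize}
\item a \emph{hold} $y\to y$, with probability $\alpha$;
\item a \emph{shift} $y\to y+v$, with probability $\alpha$;
\item a \emph{residual} step, which carries the remaining mass of $Q(y,\cdot)$.
\end{itemize}
Let $N_0$ and $N_1$ count the holds and the shifts among the first $N$ steps.
Each is binomial with parameters $N$ and $\alpha$. For $k\in\Z$ define
\[
R_k=\binom{N_0+N_1}{N_1+k}\Big/\binom{N_0+N_1}{N_1}.
\]
Changing the sign of $k$ interchanges the roles of $N_0$ and $N_1$, and
\begin{equation}\label{eq:Rk}
R_{-1}=\frac{N_1}{N_0+1},\qquad
R_k=\prod_{l=1}^k\frac{N_0+1-l}{N_1+l}
\ge\Big(\frac{N_0+1-k}{N_1+k}\Big)^k\quad(1\le k\le N_0).
\end{equation}

\begin{lemma}\label{lem:swap}
There is a constant $C_1$, depending on $v$ and $n_0$, with the following
property. Suppose that $N\ge1$ and that $|\ell_j(y)|\ge C_1N$ for every $j$
with $\ell_j(v)\ne0$. Then, for every initial law and every $k\in\Z$,
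\[
\Prob(Y_N=y+kv)\ge\E[R_k;\,Y_N=y].
\]
\end{lemma}

\begin{IEEEproof}
Group the labelled trajectories into classes according to their initial state
and the times and increments of their residual steps. Members of a class differ
only in which of the other $N_0+N_1$ steps are shifts. Their positions at equal
times thus differ by an integer multiple of $v$, of length at most $N|v|$.

Consider a class with a member of positive probability that ends at $y$. Every
member stays within distance $CN$ of $y$, and so do the $P$-steps that make up
its $Q$-steps. For $C_1$ large, each form with $\ell_j(v)\ne0$ has constant
sign and modulus at least $B$ in this region. The other forms are unchanged by
translation by $v$. By Assumption~\ref{as:hom}, all members of the class lie in
$\X$ and have the same probability. Exactly $\binom{N_0+N_1}{N_1}$ of them end
at $y$, and $\binom{N_0+N_1}{N_1+k}$ end at $y+kv$. Sum over these classes.
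\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim 1]
Take $\D$ and $\rho$ from Lemma~\ref{lem:dir}. Put
\[
n_0=M\max_{v\in\D}|v|,\qquad \alpha=\kappa^{n_0},\qquad
\epsilon=\frac{\alpha}{80\,n_0},\qquad w=w_\epsilon .
\]
This choice is possible because $\D$ does not depend on $\epsilon$. We show
that a small multiple of $w$ is the logarithm of a Lyapunov function.

Let $r=|x|$ be large, and let $v\in\D$ be the vector associated with $u=x/r$.
Put $N=\lfloor cr\rfloor$, where $c>0$ satisfies $cBn_0\le\rho$ and
$cC_1\le\rho$ for all vectors in $\D$. Every $y$ with $Q^N(x,y)>0$ then
satisfies $|y/r-u|\le\rho$. By Lemma~\ref{lem:dir}(a), Lemma~\ref{lem:swap}
applies to each such $y$.

Let $k=\lfloor\alpha N/20\rfloor$. Let $\mathcal G$ be the event that $N_0$ and
$N_1$ are both within $\alpha N/20$ of $\alpha N$. By Hoeffding's inequality,
$\Prob(\mathcal G^c)\le4e^{-c'r}$ for some $c'>0$. On $\mathcal G$,
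\eqref{eq:Rk} gives $R_k\ge(9/11)^k\ge e^{-k/4}$. Hence
\begin{align*}
\Prob_x(\mathcal G,\,Y_N=y)&\le e^{k/4}Q^N(x,y+kv)\\
&\le\exp\{k/4+\epsilon n_0N+H_\epsilon(x)-H_\epsilon(y+kv)\}\\
&\le\exp\{w(x)-w(y)-k/2+o(r)\}.
\end{align*}
The first line is Lemma~\ref{lem:swap}, and the second is~\eqref{eq:tri}. The
third uses $\epsilon n_0N\le k/4+1$, Lemma~\ref{lem:scale}, and the inequality
$w(y+kv)\ge w(y)+k$ from Lemma~\ref{lem:dir}(b). The term $o(r)$ is uniform in
$x$ and $y$. There are $O(r^d)$ possible values of $y$, so
\[
\E_x\big[e^{w(Y_N)-w(x)};\,\mathcal G\big]\le e^{-k/2+o(r)} .
\]
On $\mathcal G^c$ we use $w(Y_N)-w(x)\le2C_0r$. With
$\eta=\min\{1,c'/(4C_0)\}$, Jensen's inequality gives
\[
\E_x\big[e^{\eta(w(Y_N)-w(x))}\big]\le e^{-\eta k/2+o(r)}+4e^{-c'r/2}.
\]

Set $V_0=e^{\eta w}\ge1$ and $n(x)=n_0\lfloor c|x|\rfloor$. We have found
$\lambda>0$ and a finite set $K$ such that, for $x\notin K$, $n(x)\ge1$ and
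\[
\E_xV_0(X_{n(x)})\le e^{-\lambda n(x)}V_0(x).
\]
Define $T_0=0$ and $T_{l+1}=T_l+n(X_{T_l})$. The sequence
$e^{\lambda T_l}V_0(X_{T_l})$, stopped when $X_{T_l}\in K$, is a
supermartingale. It follows that $\E_xe^{\lambda\sigma_K}\le V_0(x)$, and
Lemma~\ref{lem:std}(ii) gives (v4).
\end{IEEEproof}

For Claim 2, the same exchange is applied to the stationary chain conditioned
on its final state. Under (v4), Lemma~\ref{lem:scale} and~\eqref{eq:Hpi} give
\begin{equation}\label{eq:logpi}
-\log\pi(x)=w_0(x)+o(|x|).
\end{equation}

\begin{lemma}\label{lem:ratio}
Assume (v4). Let $|x_n|\to\infty$ and $x_n/|x_n|\to u$. Let $z=\pm v$, where
$v\in\Z_+^d\setminus\{0\}$ and every form that vanishes at $u$ also vanishes at
$v$. Then
\[
\liminf_{n\to\infty}\log\frac{\pi(x_n-z)}{\pi(x_n)}
\ge\limsup_{s\downarrow0}\frac{w_0(u+sz)-w_0(u)}{s}.
\]
\end{lemma}

\begin{IEEEproof}
Suppose that $\pi(x_n-z)/\pi(x_n)\le\xi'<\xi$ along a subsequence. It suffices
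to show that the right-hand side is at most $\log\xi$.

Put $r_n=|x_n|$, $n_0=M|v|$ and $N=\lfloor cr_n\rfloor$. If $c>0$ is small and
$n$ is large, Lemma~\ref{lem:swap} applies with $y=x_n$. Start $Y$ from $\pi$,
and let $\Prob'$ and $\E'$ denote conditioning on $Y_N=x_n$. Then
\begin{equation}\label{eq:cond}
\pi(x_n+kv)/\pi(x_n)\ge\E'R_k\qquad\text{for all } k\in\Z .
\end{equation}
We have $\pi(\alpha I)=\alpha\pi$ and $\pi(Q-\alpha I)=(1-\alpha)\pi$, so the
times of the holds are independent of $Y_N$. Thus $N_0$ remains binomial under
$\Prob'$, and $\Prob'(N_0\ge\alpha N/2)\to1$.

Put $(N_+,N_-)=(N_1,N_0)$ if $z=v$, and $(N_+,N_-)=(N_0,N_1)$ if $z=-v$.
By~\eqref{eq:Rk} and~\eqref{eq:cond},
\[
\E'\Big[\frac{N_+}{N_-+1}\Big]\le\frac{\pi(x_n-z)}{\pi(x_n)}\le\xi' .
\]
By Markov's inequality, for large $n$ the event
\[
N_+\le\xi(N_-+1),\qquad N_++N_-\ge\alpha N/2
\]
has $\Prob'$-probability at least $p=(1-\xi'/\xi)/2$. On this event
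$N_-+1\ge c_1r_n$, for a constant $c_1>0$.

Let $0<s<c_1$ and $k=\lfloor sr_n\rfloor$. Using~\eqref{eq:Rk}
and~\eqref{eq:cond} again, and keeping only this event,
\[
\frac{\pi(x_n+kz)}{\pi(x_n)}\ge p\,\Big(\frac{1-s/c_1}{\xi+s/c_1}\Big)^k .
\]
Take logarithms, divide by $r_n$, and use~\eqref{eq:logpi}. The result is
\[
\frac{w_0(u+sz)-w_0(u)}{s}\le\log\frac{\xi+s/c_1}{1-s/c_1}.
\]
Now let $s\downarrow0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim 2]
Condition (v4) implies~\eqref{eq:tail}, so we may take $\D$ from
Lemma~\ref{lem:dir}. Suppose that infinitely many states have no suitable
$v\in\D$. Choose a sequence of them with $|x_n|\to\infty$ and $x_n/|x_n|\to u$,
and let $v\in\D$ be associated with $u$. By Lemma~\ref{lem:dir}(a), we have
$x_n-v\in\X$ for large $n$, and Lemma~\ref{lem:ratio} applies with $z=v$. By
Lemma~\ref{lem:dir}(b), it gives $\liminf\pi(x_n-v)/\pi(x_n)\ge e>2$. This is a
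contradiction.
\end{IEEEproof}

\subsection{A counter-example}

Without controllability, (v4) need not imply a spectral gap, even for an
ordinary priority network in light traffic. The example is the line of Lu and
Kumar~\cite{LK} with one more class.

\begin{example}\label{ex:LK}
Customers arrive at rate $a>0$, pass through classes $1,2,3,4,5$ in this order,
and leave. One station serves classes $4,5,1$ and another serves classes $2,3$,
each in the listed order of preemptive priority. Service times are exponential
with rates $\mu_k$, where
\[
\mu_3>\mu_4,\qquad 5a<\min_k\mu_k .
\]
Let $P$ be the uniformized chain on the states that can be reached from $0$.
Then (v4) holds, but the Poincar\'e inequality fails and
$\|P^n\|_{L^2_0(\pi)}=1$ for every $n$.
\end{example}

\begin{IEEEproof}
Let $\Phi(x)=\sum_k(6-k)x_k$. An arrival increases $\Phi$ by five and a service
decreases it by one. Some class is in service whenever $x\ne0$. Hence
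$V=e^{\eta\Phi}$ satisfies (v4) for small $\eta>0$.

Class 2 receives customers only when $x_4=x_5=0$, and class 4 only when
$x_2=0$. Therefore $x_2(x_4+x_5)=0$ at all times; this is the virtual station
effect of~\cite{DV}. For $N\ge2$ let
\[
A_N=\{x:\ x_4+x_5\ge1,\ x_3+x_4+x_5\ge N\}.
\]
Then $\pi(A_N)>0$ and $\pi(A_N)\to0$. While $x_4+x_5\ge1$, class 2 is empty, so
$x_3+x_4+x_5$ cannot increase. The chain can thus enter $A_N$ only at a state
with $x_3\ge N-1$, $x_4=1$ and $x_5=0$.

After such an entry, $x_3+x_4+x_5$ stays constant as long as $x_4\ge1$. Until
class 3 or class 4 empties, $x_4$ increases at rate $\mu_3$ and decreases at
rate $\mu_4$. With probability at least $p=1-\mu_4/\mu_3$, it stays positive
through $N-1$ further services of class 3. The chain then spends at least $N$
consecutive steps in $A_N$.

Let $F_N=\Prob_\pi(X_0\notin A_N,\,X_1\in A_N)=\Dir(\one_{A_N},\one_{A_N})$.
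Decomposing according to the last visit outside $A_N$,
\[
\pi(A_N)\ge\sum_{k=1}^N\Prob_\pi(X_0\notin A_N,\ X_1,\dots,X_k\in A_N)
\ge pNF_N .
\]
This contradicts~\eqref{eq:PI} for large $N$. Moreover,
$\langle\one_{A_N},P^n\one_{A_N}\rangle\ge\pi(A_N)-nF_N$. So
$f_N=\one_{A_N}-\pi(A_N)$ satisfies
$\langle f_N,P^nf_N\rangle/\|f_N\|^2\to1$ for each fixed $n$.
\end{IEEEproof}

\begin{remark}
The line lives on a proper subset of the orthant, but this is not the cause of
the failure. On $\Z_+^2$, let the chain jump by $(-1,1)$ with probability $1/2$
if $x_1\ge1$, by $(0,-1)$ with probability $1/2$ if $x_1=0<x_2$, and by $(1,0)$
with probability $1/8$ if $x_2=0$. Otherwise it stays in place. This chain
satisfies every hypothesis of Theorem~\ref{thm:main} except
Assumption~\ref{as:con}. It satisfies (v4) with $V=e^{\eta(2x_1+x_2)}$ for
small $\eta$. Every visit to $\{x_1+x_2=N,\ x_1x_2>0\}$ lasts at least $N-1$
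steps, so it has no spectral gap.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{A common Lyapunov function for the chain and its adjoint}

In~\cite[Prop.~2]{TM}, a Lyapunov function shared by $P$ and $P^\dagger$ is a
hypothesis. In the present class, such a function exists for a power of the
chain as soon as $P$ alone has a Lyapunov function.

\begin{proposition}
Under the equivalent conditions of Theorem~\ref{thm:main}, there is an $n$ such
that $P^n$ and $(P^\dagger)^n$ both satisfy (v4) with $V=\pi^{-1/2}$, and with
the same $K$, $\lambda$ and $b$.
\end{proposition}

\begin{IEEEproof}
The spectral gap, applied to indicators of points, gives
\[
P^n(x,y)\le\pi(y)+(1-\beta)^n\sqrt{\pi(y)/\pi(x)} .
\]
At most $(2Bn+1)^d$ states $y$ have $P^n(x,y)>0$. Hence
\[
P^nV\le(2Bn+1)^d(1-\beta)^n\,V+b,\qquad b=\sum_y\sqrt{\pi(y)},
\]
and $b$ is finite by~\eqref{eq:tail}. The same bound holds for $P^\dagger$,
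which has the same gap and the same bound on its jumps. Choose $n$ so that the
coefficient of $V$ is at most $1/4$. Then take $\lambda=1/2$ and the finite set
$K=\{V\le4b\}$.
\end{IEEEproof}

\subsection{Ratio limits for the invariant measure}

Lemma~\ref{lem:ratio} also shows that, in almost every direction, $\pi$ is
locally a product of geometric sequences.

\begin{proposition}
Under the equivalent conditions of Theorem~\ref{thm:main}, for almost every
$u\in\Delta$ the partial derivatives of $w_0$ exist at $u$ and, for all
$z\in\Z^d$,
\[
\frac{\pi(x+z)}{\pi(x)}\longrightarrow
\exp\Big(-\sum_iz_i\,\partial_iw_0(u)\Big)
\qquad\text{as } |x|\to\infty,\ x/|x|\to u .
\]
\end{proposition}

\begin{IEEEproof}
By~\eqref{eq:lip}, $w_0(u)-C_0u_i$ is non-increasing in $u_i$. The partial
derivatives therefore exist almost everywhere in $\R_+^d$ and, by homogeneity,
almost everywhere on $\Delta$. Discard the null set on which some form
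vanishes. Apply Lemma~\ref{lem:ratio} with the vector $-e_i$ at $x_n$, and with
the vector $e_i$ at $x_n+e_i$. This gives matching lower and upper bounds for
$\pi(x_n+e_i)/\pi(x_n)$. The general ratio is a finite product of such ratios
and their reciprocals.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

All networks in this section have Poisson arrivals and exponential services,
and $P$ is their uniformization.

\subsection{Networks with coupled service rates}

Suppose that each state can reach each of its lattice neighbors in a bounded
number of steps. Then Assumption~\ref{as:con} holds, and~\eqref{eq:idle} is
never needed. An example is an open network with Jackson routing, in which
every queue can be reached from outside and has a route to the exit. The
service rate of a non-empty queue may be any positive function of the set of
non-empty queues. This includes coupled processors and generalized processor
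sharing, which in general have no product form.

\subsection{Multiclass networks with static priorities}

Each class is assigned to a station, and each station serves its non-empty
class of highest priority, with preemption. After service, a customer changes
class or leaves according to a fixed routing matrix. A blocked customer cannot
be removed in a bounded number of steps, so the condition of the previous
subsection fails.

\begin{proposition}\label{prop:prio}
Suppose that the network is positive recurrent, and that every class has a
positive external arrival rate and a positive probability of exit after
service. Then Theorem~\ref{thm:main} applies, for any number of classes and any
priority order.
\end{proposition}

\begin{IEEEproof}
Assumption~\ref{as:hom} holds with the coordinate forms and $B=2$.
Irreducibility and Assumption~\ref{as:con}(a) are immediate. For
Assumption~\ref{as:con}(b), let $P(y,x)>0$ and $x_i\ge1$. There are three
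cases.
\begin{enumerate}
\item If $y_i=0$, the transition brings a customer to class $i$. Omit this
arrival, or let the customer exit instead of joining class $i$. This leads to
$x-e_i$.
\item If $y_i\ge1$ and class $i$ is blocked, the jump laws at $y$ and $y-e_i$
coincide. So~\eqref{eq:idle} holds.
\item If class $i$ is in service, first let one of its customers exit. The jump
$x-y$ is then still possible. Indeed, the other stations are unaffected, and if
the jump takes a customer out of class $i$, then $x_i\ge1$ forces $y_i\ge2$.
\end{enumerate}
\end{IEEEproof}

In Example~\ref{ex:LK}, give every class a sufficiently small positive external
arrival rate and exit probability. The function $e^{\eta\Phi}$ still satisfies
(v4). By Proposition~\ref{prop:prio}, every such perturbation has a spectral
gap, although the line itself has none.

\subsection{MaxWeight scheduling}

Let $\mathcal S$ be a family of subsets of $\{1,\dots,d\}$, called schedules.
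The matchings of an input-queued switch are an example. The weight of a
schedule $s$ in state $x$ is $\sum_{i\in s}x_i$. A non-empty queue $i$ is
served at a rate $\mu_i(x)$ equal to the fraction of the schedules of maximal
weight that contain $i$. Served customers leave, and queue $i$ has arrival rate
$a_i>0$.

\begin{proposition}
Suppose that, for some $\delta>0$, the vector $(1+\delta)a$ is dominated by a
convex combination of indicator vectors of schedules. Then the network
satisfies the Poincar\'e inequality and has a spectral gap in $L^2(\pi)$.
\end{proposition}

\begin{IEEEproof}
The drift calculation is classical~\cite{TE}. The sum $\sum_ix_i\mu_i(x)$ is
the maximal weight, which is at least $(1+\delta)\,a\cdot x$. So the generator
applied to $\|x\|_2^2$ is at most $-2\delta\,a\cdot x+C$. The drift of
$\|x\|_2$ is therefore bounded above by a negative constant outside a finite
set. Since the jumps are bounded, $V=e^{\eta\|x\|_2}$ satisfies (v4) for small
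$\eta$.

The chain is irreducible, since some non-empty queue is served whenever
$x\ne0$. Assumption~\ref{as:hom} holds, the forms being the coordinates and the
differences between weights of distinct schedules. Assumption~\ref{as:con}(a)
is immediate.

For Assumption~\ref{as:con}(b), let $P(y,x)>0$ and $x_i\ge1$. If $y_i=0$, then
$x-e_i=y$. If $y_i\ge1$ and $\mu_i(y)=0$, removing a customer from queue $i$
does not change the maximal schedules, so~\eqref{eq:idle} holds.

In the remaining case, serve queue $i$ first. It remains to make the jump $x-y$
from $y-e_i$. This is immediate unless the jump is a service at some queue $h$.
In that case, let $s\ni h$ be a maximal schedule at $y$. At $y-e_i$, no
schedule outweighs $s$ by more than one. As long as $s$ is not maximal, some
maximal schedule contains a non-empty queue outside $s$; serve that queue. This
lowers the weight of that schedule, raises no weight, and leaves the weight of
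$s$ unchanged. After at most $|\mathcal S|$ such services, $s$ is maximal.
Serve $h$, and restore the extra customers by arrivals. This reaches $x-e_i$ in
at most $2|\mathcal S|+2$ steps, so Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

For controllable, piecewise homogeneous walks on the orthant, the
Foster--Lyapunov condition is equivalent to the Poincar\'e inequality, just as
it is for reversible chains. Both are equivalent to an exponential tail of the
invariant measure (Theorem~\ref{thm:main}). A Lyapunov function that proves
geometric ergodicity of such a network therefore also proves an $L^2$ spectral
gap, with nothing to be checked about the adjoint. Example~\ref{ex:LK} shows
that the two notions can differ in a standard network once controllability is
lost.

Two questions are not settled here. One is to bound the gap explicitly in terms
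of the drift constants, in particular near critical load. The other is to
determine the weakest form of Assumption~\ref{as:con}. As stated, it does not
cover routing to the shortest queue without dedicated arrivals, or priority
networks with deterministic routes in general.

\begin{thebibliography}{99}

\bibitem{ACFK} D.~F. Anderson, D.~Cappelletti, W.-T.~L. Fan, and J.~Kim.
A new path method for exponential ergodicity of Markov processes on $\Z^d$,
with applications to stochastic reaction networks. arXiv:2309.06970, 2023.

\bibitem{BBCG} D.~Bakry, F.~Barthe, P.~Cattiaux, and A.~Guillin.
A simple proof of the Poincar\'e inequality for a large class of probability
measures. \emph{Electron. Commun. Probab.}, 13, 2008.

\bibitem{BGT} D.~Bertsimas, D.~Gamarnik, and J.~N. Tsitsiklis.
Performance of multiclass Markovian queueing networks via piecewise linear
Lyapunov functions. \emph{Ann. Appl. Probab.}, 11, 2001.

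\bibitem{Bradley} R.~C. Bradley.
Information regularity and the central limit question.
\emph{Rocky Mountain J. Math.}, 13, 1983.

\bibitem{DV} J.~G. Dai and J.~H. Vande Vate.
The stability of two-station multitype fluid networks.
\emph{Oper. Res.}, 48, 2000.

\bibitem{DE} P.~Dupuis and R.~S. Ellis.
The large deviation principle for a general class of queueing systems.~I.
\emph{Trans. Amer. Math. Soc.}, 347, 1995.

\bibitem{Fill} J.~A. Fill.
Eigenvalue bounds on convergence to stationarity for nonreversible Markov
chains, with an application to the exclusion process.
\emph{Ann. Appl. Probab.}, 1, 1991.

\bibitem{FM} R.~D. Foley and D.~R. McDonald.
Bridges and networks: exact asymptotics. \emph{Ann. Appl. Probab.}, 15, 2005.

\bibitem{GL} M.~I. Gordin and B.~A. Lif\v{s}ic.
The central limit theorem for stationary Markov processes.
\emph{Soviet Math. Dokl.}, 19, 1978.

\bibitem{Haggstrom} O.~H\"aggstr\"om.
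On the central limit theorem for geometrically ergodic Markov chains.
\emph{Probab. Theory Related Fields}, 132, 2005.

\bibitem{IR05} I.~Ignatiouk-Robert.
Large deviations for processes with discontinuous statistics.
\emph{Ann. Probab.}, 33, 2005.

\bibitem{IR08} I.~Ignatiouk-Robert.
Martin boundary of a killed random walk on a half-space.
\emph{J. Theoret. Probab.}, 21, 2008.

\bibitem{IM} I.~Iscoe and D.~McDonald.
Asymptotics of exit times for Markov jump processes~II: applications to Jackson
networks. \emph{Ann. Probab.}, 22, 1994.

\bibitem{KM} I.~Kontoyiannis and S.~P. Meyn.
Geometric ergodicity and the spectral gap of non-reversible Markov chains.
\emph{Probab. Theory Related Fields}, 154, 2012.

\bibitem{LS} P.~Lorek and R.~Szekli.
Computable bounds on the spectral gap for unreliable Jackson networks.
\emph{Adv. Appl. Probab.}, 47, 2015. arXiv:1101.0332.

\bibitem{LK} S.~H. Lu and P.~R. Kumar.
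Distributed scheduling based on due dates and buffer priorities.
\emph{IEEE Trans. Automat. Control}, 36, 1991.

\bibitem{MT} S.~P. Meyn and R.~L. Tweedie.
\emph{Markov Chains and Stochastic Stability}.
Cambridge University Press, second edition, 2009.

\bibitem{Mon} P.~Monmarch\'e.
Wasserstein contraction and Poincar\'e inequalities for elliptic diffusions
with high diffusivity. arXiv:2201.07523, 2022.

\bibitem{RR} G.~O. Roberts and J.~S. Rosenthal.
Geometric ergodicity and hybrid Markov chains.
\emph{Electron. Commun. Probab.}, 2, 1997.

\bibitem{TM} A.~Taghvaei and P.~G. Mehta.
On the Lyapunov Foster criterion and Poincar\'e inequality for reversible
Markov chains. arXiv:2005.08145, 2020.

\bibitem{TE} L.~Tassiulas and A.~Ephremides.
Stability properties of constrained queueing systems and scheduling policies
for maximum throughput in multihop radio networks.
\emph{IEEE Trans. Automat. Control}, 37, 1992.

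\end{thebibliography}
\end{document}
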